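# Cons-free flexible coinductive logic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logic programs with coclauses define predicates on all finite and infinite terms, but resolution only finds regular proofs. We ask how the behaviour of a program on rational terms constrains its meaning on the other terms. We answer this exactly for *cons-free* programs, whose clauses only take their arguments apart. The signature is finite, there are no built-ins, and auxiliary predicates are allowed.

A set of terms is definable by a cons-free program with coclauses iff its rational members are recognizable in polynomial time and it is $\Pi^0_2$ relative to the symbols of a term and the equalities between its subterms. If heads have no repeated variables, the equalities are lost and a Diophantine condition appears: the set must contain every term that infinitely many of its rational members approximate to some fixed polynomial depth. We give similar characterizations for inductive and coinductive cons-free programs. Finally, if clauses may also guess subterms, programs with coclauses define exactly the $\Sigma^1_1$ sets whose rational members are recognizable in polynomial time.

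## 1 Introduction

The declarative semantics of a logic program with coclauses (Dagnino et al. 2020) concerns arbitrary infinite terms. However, the only ground terms that can be submitted to an interpreter are the *rational* ones, which have finitely many subterms.

Figure 1 shows a program on binary streams, built from two unary symbols $0$ and $1$. Coclauses are written with $\Leftarrow$.

$$
\begin{array}{lcl}
zeros(0(X)) &\leftarrow& zeros(X).\\
zeros(X) &\Leftarrow&\\
often(c(X)) &\leftarrow& often(X).\\
often(1(X)) &\Leftarrow&\\
periodic(X) &\leftarrow& later(X,X).\\
later(X,c(X)) &\leftarrow&\\
later(X,c(Y)) &\leftarrow& later(X,Y).
\end{array}
$$

*Figure 1. A cons-free program. A clause mentioning $c$ stands for two clauses, with $c=0$ and $c=1$.*

The predicate $zeros$ is coinductive and holds only for $000\ldots$. The predicate $often$ holds for the streams with infinitely many 1's, which is neither the least nor the greatest solution of its clauses. The predicate $periodic$ is inductive, and uses a repeated variable to detect that a stream is a proper suffix of itself.

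None of these clauses builds a term: each argument in a body already occurs in the head. Borrowing a term from functional programming (Jones 1999), we call such programs *cons-free*. On rational atoms, resolution computes their declarative semantics exactly. Which predicates can they define, and what do the rational answers imply about the remaining ones?

Two restrictions are easy to foresee. Membership of rational terms must be decidable in polynomial time, and the whole predicate must have an effective description.

There is a third restriction. On a rational term with $n$ subterms, only polynomially many atoms matter, so the finite proofs required by coclauses have polynomial height. Suppose the program is *left-linear*, that is, no head repeats a variable. Then these proofs inspect the term only to polynomial depth, and they remain valid for any term that agrees with it that far. Hence rational answers can force a non-rational term to be an answer, if they approximate it closely enough compared with their size.

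Our main result is that, suitably stated, these are the only restrictions. We characterize the sets of terms defined by inductive, coinductive and flexible cons-free programs over a finite signature, with and without left-linearity. For example, Mahler's bound on rational approximations of $\pi$ implies that its binary expansion is the only solution of some coinductive cons-free program. By contrast, a computable stream with very sparse 1's can be singled out by a cons-free program with coclauses, but by no inductive or coinductive one.

The difficult direction is sufficiency. A cons-free program has no storage, so it must use subterms of its input as numbers. Moreover, without repeated variables, a finite proof can never confirm that the input has closed a cycle.

We prove two further results. If clauses may also guess subterms of their arguments, polynomial time on rational terms is the only restriction compared with arbitrary programs with coclauses. If cons-free clauses are kept fixed, cons-free coclauses can select exactly their polynomial-time fixed points on rational atoms.

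Section 2 fixes notation, Section 3 states the results and Section 4 applies them. Section 5 proves them from three lemmas, whose proofs are in the Appendix. Section 6 discusses earlier work.

## 2 Cons-free programs as systems of formulas

**Terms.** Fix a finite set $F$ of function symbols, of maximal arity $b\ge1$. Unless they occur in clauses, terms are ground and possibly infinite.

We write $\lambda(t)$ for the root symbol of $t$. For $1\le i\le b$, let $t.i$ be the $i$-th argument of $t$ if there is one, and $t$ itself otherwise. This extends to $t.w$ for $w\in\{1,\ldots,b\}^*$. The terms $t.w$ form the set $\mathrm{Sub}(t)$ of subterms, whose cardinality is $|t|$. Thus $t$ is rational iff $|t|$ is finite. An atom is rational if its arguments are.

Let $\delta(t,u)$ be the least length of a word $w$ with $\lambda(t.w)\ne\lambda(u.w)$, and $\infty$ if $t=u$. If $\lambda(t)=\lambda(u)$, then

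$$\delta(t,u)=1+\min_i\delta(t.i,u.i).\tag{$*$}$$

**Programs with coclauses.** A program is a pair $\langle P,P_{co}\rangle$ of finite sets of definite clauses over $F$. Members of $P_{co}$ are *coclauses*, and *cofacts* if their body is empty. We write $T_P$ for the inference operator on ground atoms and $\mathrm{Ind}(P)$ for its least fixed point. A *comodel* of $P$ is a set $I\subseteq T_P(I)$.

We call $B=\mathrm{Ind}(P\cup P_{co})$ the *bound*. The *declarative semantics* is the largest comodel of $P$ included in $B$. It is a fixed point of $T_P$ (Dagnino 2019). The *regular semantics* is the union of the finite comodels included in $B$. Flexible coSLD resolution is sound and complete for the regular semantics (Dagnino et al. 2020, Theorems 6.2 and 6.3).

A program is *inductive* if $P_{co}=\emptyset$. It is *coinductive* if $P_{co}$ consists of the cofacts $p(X_1,\ldots,X_n)\Leftarrow$ for all its predicates. A program *defines* the set of terms $t$ such that $goal(t)$ is in its declarative semantics, where $goal$ is a distinguished predicate.

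**Definition 2.1.** A program is *cons-free* if, in every clause and coclause, each argument of a body atom is a subterm of an argument of the head. It is *left-linear* if no head contains a variable twice.

A *cons-free program with guesses* contains the clauses

$$sub(X,X)\leftarrow\qquad\qquad sub(Y,f(X_1,\ldots,X_n))\leftarrow sub(Y,X_i)\quad(f\in F,\ 1\le i\le n)$$

and no other clause or coclause for $sub$. Each argument of a body atom is either a subterm of a head argument, or a variable $Y$ such that the body contains $sub(Y,s)$ for some subterm $s$ of a head argument.

**Systems.** A *selector* is an expression $X.w$, with $X$ a variable. *Formulas* are built by finite conjunctions and disjunctions from *tests* $\lambda(s)=f$, *equations* $s=s'$ and *calls* $p(s_1,\ldots,s_n)$, where $s,s',s_i$ are selectors.

A *system* has finitely many predicates, each with a definition $p(\bar X):\Leftrightarrow\varphi_p(\bar X)$. It determines a monotone operator on sets of ground atoms, whose fixed points are its *solutions*. As $F$ is finite, any condition on root symbols, such as $\lambda(s)\ne\lambda(s')$, can be written using tests.

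**Proposition 2.1.**

1. If $P$ is cons-free, then $T_P$ is the operator of a system. If $P$ is also left-linear, the system has no equations.
2. The operator of a system without equations is $T_P$ for some left-linear cons-free $P$.

*Proof.* (1) Each clause gives one disjunct. It has a test for each function symbol in the head and an equation for each two occurrences of a variable in the head. It also has a call for each body atom, whose arguments are replaced by selectors of their occurrences in the head.

(2) Let $c$ bound the lengths of the selectors. Cut tuples of ground terms at depth $c+1$, putting distinct variables at the cuts. This gives finitely many patterns, and each ground tuple matches exactly one. A pattern decides every test and turns every selector into one of its subterms. For each pattern, put $\varphi_p$ in disjunctive normal form and write a clause for each disjunct. ∎

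For least solutions, an equation can be replaced by a call to a predicate with the single fact $eq(X,X)\leftarrow$. Hence the least solution of any system is given by an inductive cons-free program.

## 3 Definable sets

**Effective descriptions.** Number the words by $w_0=\varepsilon$ and $w_{bn+i}=w_n\,i$ for $1\le i\le b$. This lists them by length, and lexicographically within each length. The *diagram* of $t$ is the map $n\mapsto\lambda(t.w_n)$. The *full diagram* also tells, for all $n$ and $n'$, whether $t.w_n=t.w_{n'}$.

We use the following classes of sets $S$ of terms.

- $S$ is $\Sigma_1$ if some Turing machine, with the diagram of $t$ as oracle, halts iff $t\in S$.
- $S$ is $\Pi_2$ if some such machine halts on all inputs $j\in\mathbb N$ iff $t\in S$.
- $\Sigma_1^=$ and $\Pi_2^=$ are defined in the same way from the full diagram.
- $S$ is $\Sigma^1_1$ if $t\in S$ is equivalent to the existence of some $\alpha:\mathbb N\to\mathbb N$ satisfying an arithmetical condition on $\alpha$ and the diagram of $t$.
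- $S$ is *polynomial* if one can decide in polynomial time whether the unfolding of a given finite rooted term graph is in $S$.

Thus $\Sigma_1$ and $\Pi_2$ are the effectively open and effectively $G_\delta$ sets. Being polynomial depends only on the rational members.

**Rational approximations.** A rational term $y$ *$k$-approximates* $t$ if

$$\delta(t,y)\ge(|y|+1)^k .$$

Let $\mathrm{Near}_k(S)$ be the set of terms that are $k$-approximated by some rational member of $S$. Let $\mathrm{Lim}_k(S)$ be the set of terms that are $k$-approximated by infinitely many rational members of $S$.

**Theorem 3.1 (Cons-free programs).** A set $S$ of terms is defined by a cons-free program of one of the following kinds iff $S$ is polynomial and satisfies the corresponding condition.

| | Kind of program | Condition |
|---|---|---|
| 1 | with coclauses | $S$ is $\Pi_2^=$ |
| 2 | with coclauses, left-linear | $S$ is $\Pi_2$, and $\mathrm{Lim}_k(S)\subseteq S$ for some $k\ge1$ |
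| 3 | inductive | $S$ is $\Sigma_1^=$ |
| 4 | inductive, left-linear | $S$ is $\Sigma_1$, and $\mathrm{Near}_k(S)\subseteq S$ for some $k\ge1$ |
| 5 | coinductive, left-linear or not | the complement of $S$ satisfies condition 4 |

**Theorem 3.2 (Guesses).** For a set $S$ of terms, the following are equivalent.

1. $S$ is defined by a cons-free program with guesses and coclauses.
2. $S$ is polynomial and is defined by some program with coclauses.
3. $S$ is polynomial and $\Sigma^1_1$.

The next proposition connects these statements with resolution.

**Proposition 3.1.** For a fixed cons-free program, possibly with guesses, the declarative and regular semantics contain the same rational atoms. Membership of a rational atom is decidable in polynomial time.

The time bound refers to bottom-up evaluation, not to the search performed by resolution.

In Theorems 3.1 and 3.2 the clauses may be chosen freely. In the last result they are given, and only the coclauses are chosen.

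**Theorem 3.3 (Selecting fixed points).** Let $P$ be cons-free, and let $I$ be a set of rational ground atoms over its predicates. The following are equivalent.

1. For some cons-free $P_{co}$, possibly using new predicates, $I$ is the set of rational atoms in the regular semantics of $\langle P,P_{co}\rangle$.
2. $I$ is decidable in polynomial time and equals the set of rational atoms in $T_P(I)$.

## 4 Examples

We use the signature of Figure 1, so terms are infinite binary words. A rational word $y$ has the form $uv^\omega$, where the lengths of $u$ and $v$ add up to $|y|$.

**The digits of $\pi$.** Let $t$ be the binary expansion of $\pi-3$. Mahler (1953) proved that $|\pi-p/q|>q^{-42}$ for all integers $p$ and $q\ge2$.

A rational word $y$ with $|y|=n$ denotes a fraction with a denominator $q$ such that $2\le q\le2^n$. This fraction is within $2^{-\delta(t,y)}$ of $\pi-3$. Hence

$$\delta(t,y)<42n\le(n+1)^6,$$

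and no rational word 6-approximates $t$.

The complement of $\{t\}$ is $\Sigma_1$, because $t$ is computable. It is polynomial, because it contains all rational words. By case 5 of Theorem 3.1, a coinductive cons-free program defines $\{t\}$.

**A sparse stream.** Let $\ell$ have its 1's at positions $e_0=1$ and $e_{i+1}=2^{e_i}$. Let $y_i$ be obtained from $\ell$ by replacing all 1's after position $e_i$ with 0's. Then $|y_i|=e_i+2$ and $\delta(\ell,y_i)=2^{e_i}$. So, for every $k$, almost all the $y_i$ $k$-approximate $\ell$.

By case 5, no coinductive cons-free program defines $\{\ell\}$, although this set is effectively closed. No inductive one does either, since finitely many queries to the full diagram cannot distinguish $\ell$ from all other words. However, $\{\ell\}$ has no rational members, so $\mathrm{Lim}_k(\{\ell\})$ is empty. By case 2, a left-linear cons-free program with coclauses defines it.

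Case 2 also shows that a left-linear cons-free program which accepts every rational word must accept $\ell$, whatever its coclauses. With repeated variables this fails: by case 3, an inductive cons-free program defines the complement of $\{\ell\}$.

**An $\infty$-regular expression.** Let $W=(0+1)^\star(1+01)^\omega$, the set of words with finitely many occurrences of $00$. Dagnino et al. (2020) recognize such languages by a program that builds unary counters. We show that no cons-free program defines $W$.

All suffixes of a non-rational word are distinct, so on such words the full diagram adds no information. If $W$ were $\Pi_2^=$, it would therefore agree on non-rational words with a $G_\delta$ set $G$. The non-rational members of $W$ are dense, so $G$ would be comeagre. But $W$ is meagre and there are only countably many rational words. This contradicts the Baire category theorem.

On the other hand, $W$ is polynomial and $\Sigma^1_1$. By Theorem 3.2, guessing suffixes is enough to define it.

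## 5 Necessity and sufficiency

**Necessity.** We begin with rational atoms.

*Proof of Proposition 3.1.* Let $A$ be a rational ground atom, and let $H$ be the set of atoms whose arguments are subterms of arguments of $A$. Consider a ground instance of a clause or coclause with head in $H$ and body in the bound $B$. Its body lies in $H$. This also holds with guesses, since $sub$ denotes the subterm relation in $B$.

Hence $B\cap H$ is the least model of the instances of $P\cup P_{co}$ that lie within $H$. For the same reason, the part of the declarative semantics in $H$ is the largest comodel included in $B\cap H$. This comodel is finite, so it is included in the regular semantics.

The distinct subterms are found by minimizing the term graph. There are polynomially many instances within $H$, and both fixed points are reached in at most $|H|$ rounds. ∎

*Proof of necessity in cases 1–4 of Theorem 3.1.* By Proposition 3.1, $S$ is polynomial.

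Put $\Phi=T_P$ and $\Psi=T_{P\cup P_{co}}$. Both are operators of systems. Let $c\ge1$ bound the lengths of their selectors. Since each formula has finitely many calls, both operators preserve unions of increasing sequences and intersections of decreasing ones.

Thus $B=\bigcup_h\Psi^h(\emptyset)$. As $\Phi(B)\subseteq B$, the sets $\Phi^m(B)$ decrease. Their intersection is a fixed point and contains every comodel included in $B$, so it is the declarative semantics.

Starting from $goal(X)$, unfold all calls $m$ times by the system of $\Phi$, and then $h$ times by the system of $\Psi$. Replace the remaining calls by *false*. The resulting formula $\theta_{m,h}(X)$ is computable from $m$ and $h$, and its selectors have length at most $c(m+h)$. It holds for $t$ iff $goal(t)\in\Phi^m(\Psi^h(\emptyset))$. Therefore

$$t\in S\iff\forall m\,\exists h\ \theta_{m,h}(t).$$

For an inductive program we have simply $t\in S$ iff $\exists h\,\theta_{0,h}(t)$. For a left-linear program the formulas have no equations. This gives the four effectiveness conditions.

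Now let the program be left-linear, with $p$ predicates of arity at most $a$. Choose $k$ such that

$$(n+1)^k>c(n+pn^a)\quad\text{for all }n\ge1.$$

Suppose a rational $y\in S$, with $|y|=n$, $k$-approximates $t$. There are at most $N=pn^a$ atoms over $\mathrm{Sub}(y)$, and their formulas call only such atoms. On these atoms $B$ therefore coincides with $\Psi^N(\emptyset)$, so $\theta_{n,N}(y)$ holds.

Since $\delta(t,y)>c(n+N)$, every test in this formula has the same value on $t$ as on $y$. Hence $goal(t)\in\Phi^{n}(B)$.

If the program is inductive, then $\Phi^n(B)=B$, so $t\in S$. This proves $\mathrm{Near}_k(S)\subseteq S$.

In general, there are finitely many rational terms of each size. If $t\in\mathrm{Lim}_k(S)$, then $goal(t)\in\Phi^n(B)$ for arbitrarily large $n$, and again $t\in S$. ∎

**Proof technique for sufficiency.** We consider relations on the subterms of an input term $t$, and usually leave $t$ implicit. Such a relation is *checkable* if there are a system without equations and a predicate $p$ with this property: for all $t$ and all $\bar u$ in $\mathrm{Sub}(t)$, the relation holds iff $p(t,\bar u)$ is in the least solution. It is *=-checkable* if equations are allowed.

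A *scale* of $t$ is a finite number $\delta(u,v)$ with $u,v\in\mathrm{Sub}(t)$. The pair $(u,v)$ *codes* this number. A relation on scales is identified with the corresponding relation on codes. By $(*)$, the scales form an initial segment of $\mathbb N$. There are three cases.

- If $|t|=1$, there are no scales. We call such terms *uniform*. There is exactly one for each symbol of $F$.
- If $t$ is rational and not uniform, there is a largest scale.
- If $t$ is not rational, every number is a scale. Indeed, for each $d$, two of its infinitely many subterms agree up to depth $d$.

So a non-rational input supplies unbounded counters, with which a machine can be simulated. A rational input does not, and must instead be reconstructed as a finite graph. The following lemmas provide these two constructions.

**Lemma 5.1 (Closure).** Checkable relations are closed under conjunction, disjunction, existential quantification over $\mathrm{Sub}(t)$, and least solutions of recursive definitions that use these operations and selectors. The same holds for =-checkable relations. The relations $<$ and $\le$ on scales are checkable.

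For an oracle machine $M$, let $\mathit{Halt}_M(\bar\jmath,d)$ say the following: $d$ is a scale, the numbers $\bar\jmath$ are at most $d$, and $M$ halts on input $\bar\jmath$ within $d$ steps, asking only about $w_0,\ldots,w_d$.

**Lemma 5.2 (Simulation).** If the oracle is the diagram of $t$, then $\mathit{Halt}_M$ is checkable. If it is the full diagram, then $\mathit{Halt}_M$ is =-checkable.

Note that $\exists d\,\mathit{Halt}_M(\bar\jmath,d)$ always implies that $M$ halts on $\bar\jmath$. Conversely, if $t$ is not rational and $M$ halts on $\bar\jmath$, then $\mathit{Halt}_M(\bar\jmath,d)$ holds for all large $d$.

**Lemma 5.3 (Reconstruction).** Let $S$ be polynomial and $k\ge1$.

1. The property $\mathit{Rat}_S$, "$t$ is a rational member of $S$", is =-checkable.
2. There is a checkable relation $\mathit{Fit}(d)$ on scales with these properties:
   - (a) if $\mathit{Fit}(d)$ holds, then some rational $y\in S$ $k$-approximates $t$ and satisfies $\delta(t,y)>d$;
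   - (b) if $d$ is the largest scale of $t$, then $\mathit{Fit}(d)$ holds iff $t\in S$.

Coclauses add universal quantification over scales.

**Lemma 5.4.** If $\chi$ and $\psi(j)$ are =-checkable, then a cons-free program with coclauses defines

$$\{t\mid \chi\text{ holds, and }\psi(j)\text{ holds for every scale }j\text{ of }t\}.$$

If both are checkable, the program can be chosen left-linear.

*Proof.* Take inductive programs for $\chi$ and $\psi$. Add the clauses given by Proposition 2.1 for

$$
\begin{aligned}
same(U,V)&:\Leftrightarrow \lambda(U)=\lambda(V)\wedge\textstyle\bigwedge_i same(U.i,V.i)\\
all(T,U,V)&:\Leftrightarrow (same(U,V)\vee\psi(T,U,V))\wedge\textstyle\bigwedge_i\big(all(T,U.i,V)\wedge all(T,U,V.i)\big)\\
goal(T)&:\Leftrightarrow \chi(T)\wedge all(T,T,T).
\end{aligned}
$$

Give each of these three predicates a cofact with distinct variables as arguments.

The bound consists of the least solution for the old predicates and all atoms for the new ones. So the old predicates keep their meaning, and the new ones receive their greatest solution. In this solution $same$ is equality, and $all(t,t,t)$ says that $\psi$ holds for every pair of distinct subterms. ∎

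*Proof of sufficiency in cases 1–4 of Theorem 3.1.* Let $M$ witness the effectiveness condition. In cases 2 and 4, take $\mathit{Fit}$ for the given $k$.

*Case 3.* We have $t\in S$ iff $\mathit{Rat}_S\vee\exists d\,\mathit{Halt}_M(d)$. This property is =-checkable.

*Case 4.* Consider the property

$$\text{some uniform member of }S\ k\text{-approximates }t\quad\vee\quad\exists d\,\mathit{Fit}(d)\quad\vee\quad\exists d\,\mathit{Halt}_M(d).$$

The first disjunct is a finite combination of tests, so the property is checkable. Each disjunct implies $t\in S$, the first two because $\mathrm{Near}_k(S)\subseteq S$. Conversely, the three disjuncts cover the uniform members, the other rational members and the non-rational members, respectively.

In the remaining two cases we may assume that if $M$ halts on $j$, it halts on all smaller inputs. Let $\chi$ say that $t$ is not a uniform term outside $S$. It is checkable, being a conjunction of properties $\exists u\,(\lambda(u)\ne f)$. We apply Lemma 5.4 with this $\chi$. Uniform terms have no scales, so they are treated correctly. Assume from now on that $t$ is not uniform.

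*Case 1.* Take

$$\psi(j):\Leftrightarrow\mathit{Rat}_S\vee\exists d\,(d>j\wedge\mathit{Halt}_M(j,d)).$$

If $t$ is a rational member of $S$, then $\psi$ holds at every scale. If it is a rational non-member, then $\psi$ fails at the largest scale. If $t$ is not rational, then $\psi(j)$ holds iff $M$ halts on $j$.

*Case 2.* Take

$$\psi(j):\Leftrightarrow\exists d\,(d\ge j\wedge\mathit{Fit}(d))\ \vee\ \exists d\,(d>j\wedge\mathit{Halt}_M(j,d)).$$

Let $t$ be rational, with largest scale $d$. If $t\in S$, then $\mathit{Fit}(d)$ gives $\psi(j)$ for every scale $j$. If $t\notin S$, both disjuncts of $\psi(d)$ fail.

Let $t$ be non-rational. If $t\in S$, the second disjunct holds for every $j$. Conversely, suppose that $\psi(j)$ holds for every $j$. If the second disjunct holds infinitely often, then $M$ halts on all inputs, so $t\in S$.

Otherwise the first disjunct holds for all large $j$. This gives rational terms $y_j\in S$ that $k$-approximate $t$ and satisfy $j<\delta(t,y_j)<\infty$. Infinitely many of them are distinct, so $t\in\mathrm{Lim}_k(S)\subseteq S$. ∎

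*Proof of case 5 of Theorem 3.1.* A coinductive cons-free program denotes the greatest solution of a system. Replace its equations by calls to the predicate $same$ of Lemma 5.4. This does not change the greatest solution on the original predicates. By Proposition 2.1, coinductive cons-free programs, left-linear or not, therefore correspond to greatest solutions of systems without equations.

Dualize such a system by exchanging $\wedge$ and $\vee$, and replacing each test $\lambda(s)=f$ by $\bigvee_{g\ne f}\lambda(s)=g$. The solutions of the dual are the complements of the original solutions. So $S$ is defined coinductively iff its complement is defined by a left-linear inductive cons-free program. Case 4 now applies. ∎

*Proof of Theorem 3.2.* (1) implies (2) by Proposition 3.1.

Assume (2). An atom is in the declarative semantics iff it has a proof tree in $P$ whose nodes all have finite proof trees in $P\cup P_{co}$. These trees contain countably many terms, so they can be coded by one function $\mathbb N\to\mathbb N$. Their correctness is an arithmetical condition. This gives (3).

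Assume (3). By Kleene's normal form (Rogers 1967, Chapter 16), $t\in S$ iff a tree on $\mathbb N$, uniformly computable from the diagram of $t$, has an infinite branch. Code finite sequences by numbers, with $0$ for the empty one. Let $M$ halt on $(j,j')$ iff $j'$ is a child of $j$ in this tree.

Take inductive cons-free definitions of three predicates: $next$ for $\exists d\,\mathit{Halt}_M(j,j',d)$, $zero$ for $j=0$, and $rat$ for $\mathit{Rat}_S$. Add

$$
\begin{array}{lcl}
path(T,U,V)&\leftarrow& sub(U',T),\ sub(V',T),\ next(T,U,V,U',V'),\ path(T,U',V').\\
path(T,U,V)&\Leftarrow&\\
goal(T)&\leftarrow& sub(U,T),\ sub(V,T),\ zero(T,U,V),\ path(T,U,V).\\
goal(T)&\leftarrow& rat(T).
\end{array}
$$

The first clause for $goal$ applies iff the tree has an infinite branch whose codes are all scales of $t$. This always implies $t\in S$, and is equivalent to it when $t$ is not rational. The second clause supplies exactly the rational members. ∎

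*Proof of Theorem 3.3.* The declarative semantics is a fixed point of $T_P$, and the premises of a rational atom are rational. With Proposition 3.1, this shows that (1) implies (2).

Assume (2). Regard atoms as terms over $F$ enlarged by the predicates of $P$. Then $I$ is polynomial, and Lemma 5.3(1) gives a system that defines it.

We turn this into a system over $F$. On input $p(\bar t)$, every argument of a call is either the whole input or a term over $F$. Record $p$, and which arguments are the whole input, in the predicate name. Replace those arguments by one copy of $\bar t$. Tests, equations and first selector steps involving the whole input can then be resolved statically.

We obtain cons-free clauses $Q$, on new predicates, such that $in_p(\bar t)\in\mathrm{Ind}(Q)$ iff $p(\bar t)\in I$. Let $P_{co}$ consist of $Q$ and the coclauses $p(\bar X)\Leftarrow in_p(\bar X)$.

Since $I$ is closed under $T_P$ on rational atoms, the rational atoms of the bound over the predicates of $P$ are exactly those of $I$. Moreover, $I$ is a comodel, and the new predicates occur in no comodel of $P$. Hence $I$ is the rational part of the declarative semantics. By Proposition 3.1, it is also the rational part of the regular semantics. ∎

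## 6 Related work and conclusion

Coinductive logic programming is due to Simon et al. (2006). Ancona and Dovier (2015) showed that its declarative semantics has no complete procedure. Ancona et al. (2017) introduced coaxioms, together with the descending iteration from the bound that we use in Section 5. Dagnino et al. (2020) introduced coclauses and identified what resolution computes.

Dagnino (2019) showed that an arbitrary set of coaxioms can select any fixed point of an inference system. Theorem 3.3 is a counterpart, on rational atoms, for finitely many cons-free coclauses.

The closest expressiveness results concern finite inputs. Jones (1999) characterized polynomial time by cons-free recursive programs on finite lists. Otto (1999) captured bisimulation-invariant polynomial time by a higher-dimensional $\mu$-calculus, through a definable order on the bisimulation quotient. This line of work now reaches exponential space classes (Bruse et al. 2026). Methods for enumerating the reachable part of a structure appear in Tiuryn and Urzyczyn (1988) and Etessami and Immerman (1995).

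Lemma 5.3(1) is close to these results, and we follow their plan of defining an order and then applying a capturing theorem. Our comparison of scales is a form of stage comparison (Moschovakis 1974). Merging nodes that agree to a bounded depth goes back to Biermann and Feldman (1972).

On infinite inputs, Salo and Törmä (2014) proved that three-head automata define all effectively closed subshifts. Their heads detect when they occupy the same position. A logic program cannot distinguish two positions that carry the same term, and this is the source of our conditions on rational terms. Smith (2016) showed that two heads which cannot detect each other suffice to predict every ultimately periodic word.

To our knowledge, the following contributions are new:

- exact characterizations of the sets defined by cons-free programs on all finite and infinite terms;
- the approximation conditions, and the proof that they are sufficient;
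- the resulting separation of flexible from coinductive cons-free programs by an effectively closed singleton;
- the normal form of Theorem 3.2, which gives every polynomial set definable with coclauses a program that builds no terms and is complete for rational ground goals.

We have not treated built-ins or infinite signatures. Our constructions also rely on clauses with several body atoms. With a single body atom, inductive cons-free programs resemble nondeterministic jumping automata on graphs. Whether those automata can verify non-reachability is an open problem discussed by Hofmann and Ramyaa (2013), and our method does not address it.

## References

- Abiteboul, S., Hull, R., and Vianu, V. 1995. *Foundations of Databases*. Addison-Wesley.
- Ancona, D., Dagnino, F., and Zucca, E. 2017. Generalizing inference systems by coaxioms. *ESOP 2017*, LNCS 10201, 29–55.
- Ancona, D. and Dovier, A. 2015. A theoretical perspective of coinductive logic programming. *Fundamenta Informaticae* 140, 221–246.
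- Biermann, A. W. and Feldman, J. A. 1972. On the synthesis of finite-state machines from samples of their behavior. *IEEE Transactions on Computers* 21, 592–597.
- Bruse, F., Kronenberger, D., and Lange, M. 2026. Capturing bisimulation-invariant exponential-space complexity classes. arXiv:2610.15475.
- Dagnino, F. 2019. Coaxioms: flexible coinductive definitions by inference systems. *Logical Methods in Computer Science* 15(1).
- Dagnino, F., Ancona, D., and Zucca, E. 2020. Flexible coinductive logic programming. *Theory and Practice of Logic Programming* 20(6), 818–833. arXiv:2008.02140.
- Etessami, K. and Immerman, N. 1995. Reachability and the power of local ordering. *Theoretical Computer Science* 148, 261–279.
- Hofmann, M. and Ramyaa, R. 2013. Power of nondeterministic JAGs on Cayley graphs. arXiv:1310.8317.
- Jones, N. D. 1999. LOGSPACE and PTIME characterized by programming languages. *Theoretical Computer Science* 228, 151–174.
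- Mahler, K. 1953. On the approximation of $\pi$. *Indagationes Mathematicae* 15, 30–42.
- Moschovakis, Y. N. 1974. *Elementary Induction on Abstract Structures*. North-Holland.
- Otto, M. 1999. Bisimulation-invariant PTIME and higher-dimensional $\mu$-calculus. *Theoretical Computer Science* 224, 237–265.
- Papadimitriou, C. H. 1985. A note on the expressive power of Prolog. *Bulletin of the EATCS* 26, 21–23.
- Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.
- Salo, V. and Törmä, I. 2014. Plane-walking automata. arXiv:1408.6701.
- Simon, L., Mallya, A., Bansal, A., and Gupta, G. 2006. Coinductive logic programming. *ICLP 2006*, LNCS 4079, 330–345.
- Smith, T. 2016. Prediction of infinite words with automata. *CSR 2016*. arXiv:1603.02597.
- Tiuryn, J. and Urzyczyn, P. 1988. Some relationships between logics of programs and complexity theory. *Theoretical Computer Science* 60, 83–108.

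## Appendix A. Proofs

We prove Lemmas 5.1–5.3. To identify the least solution of a recursive definition, we check that the intended relation is a solution, and show by induction that it is included in the least one.

### Closure and comparison

*Proof of Lemma 5.1.* Pass $t$ unchanged as the first argument of every call. Conjunctions, disjunctions and recursion are already available in systems. Replace a subformula $\exists Y\,\varphi(\bar X,Y)$ by the call $q(\bar X,t)$, where

$$q(\bar X,Y):\Leftrightarrow\varphi(\bar X,Y)\vee\textstyle\bigvee_i q(\bar X,Y.i).$$

For any fixed meaning of the other predicates, the least solution for $q$ expresses the quantifier. Nested and simultaneous least fixed points agree, so the closure properties follow.

Next define

$$
\begin{aligned}
\mathit{Lt}(u,v,y,z)&:\Leftrightarrow\lambda(y)=\lambda(z)\wedge\big(\lambda(u)\ne\lambda(v)\vee\textstyle\bigvee_i\bigwedge_j\mathit{Lt}(u.i,v.i,y.j,z.j)\big)\\
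\mathit{Le}(u,v,y,z)&:\Leftrightarrow\lambda(u)\ne\lambda(v)\vee\big(\lambda(y)=\lambda(z)\wedge\textstyle\bigvee_i\bigwedge_j\mathit{Le}(u.i,v.i,y.j,z.j)\big).
\end{aligned}
$$

The intended meaning of $\mathit{Lt}$ is $\delta(u,v)<\delta(y,z)$. That of $\mathit{Le}$ is that $\delta(u,v)$ is finite and at most $\delta(y,z)$. Both are solutions by $(*)$, and both are included in the least solution by induction on $\delta(u,v)$. ∎

In particular, $u\ne v$ is checkable, as $\mathit{Le}(u,v,u,v)$.

Fix an order on $F$, and write $y\prec z$ if the diagram of $y$ is lexicographically smaller than that of $z$. This is a linear order on terms.

**Proposition A.1.** The order $\prec$ is checkable.

*Proof.* Suppose $y\ne z$ and $\lambda(y)=\lambda(z)$. The first word on which they differ begins with the least $i$ minimizing $\delta(y.i,z.i)$. It continues with the first word on which $y.i$ and $z.i$ differ. Hence $\prec$ is a solution of

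$$
\begin{aligned}
y\prec z:\Leftrightarrow\ &\lambda(y)<\lambda(z)\ \vee\\
&\Big(\lambda(y)=\lambda(z)\wedge\textstyle\bigvee_i\big(y.i\prec z.i\wedge\bigwedge_{j<i}\mathit{Lt}(y.i,z.i,y.j,z.j)\wedge\bigwedge_{j>i}\mathit{Le}(y.i,z.i,y.j,z.j)\big)\Big).
\end{aligned}
$$

It is the least solution by induction on $\delta(y,z)$. ∎

### Simulation

We use the following theorem (Papadimitriou 1985; see Abiteboul et al. 1995, Chapter 17). *On finite structures with a successor relation and predicates for the first and last element, every polynomial-time query is expressible in Datalog with negation applied only to input relations.* Inequality and the complements of the three order predicates need not be supplied, since Datalog defines them from the successor.

Suppose that, for some inputs $t$ and parameters in $\mathrm{Sub}(t)$, we have a nonempty finite ordered structure whose elements are coded by tuples of subterms of a fixed length. An element may have several codes. A relation on the structure is called checkable if the following is checkable: the structure is defined, the arguments are codes, and the coded elements are related.

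The structure is *presented* if equality, successor, first and last are checkable, and so are all its other relations and their complements.

**Proposition A.2.** Every polynomial-time query on a presented structure is checkable. The same holds with =-checkable in place of checkable throughout.

*Proof.* Take a Datalog program for the query and let its variables range over codes. Being a code is expressed by $x=x$. Replace input literals by the corresponding checkable relations. Express repeated head variables by the equality of the structure, and quantify body-only variables existentially. Add the conjunct $\exists x\,(x=x)$, which says that the structure is defined.

By induction on stages, the least solution consists of the codes of the tuples derived by the Datalog program. Lemma 5.1 now applies. ∎

*Proof of Lemma 5.2.* Take a scale $d$ as parameter. The numbers $0,\ldots,d$ are coded by the pairs $(u,v)$ with $\delta(u,v)\le d$. Equality and the last element are checkable by $\mathit{Le}$, and the first element by $\lambda(u)\ne\lambda(v)$. By $(*)$, a code $(u',v')$ denotes the successor of $(u,v)$ iff

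$$\mathit{Lt}(u,v,u',v')\wedge\textstyle\bigvee_i\mathit{Le}(u'.i,v'.i,u,v).$$

So this order is presented. By Proposition A.2, the relations $m'=bm+i$ on it are checkable.

For a checkable $\varphi$, possibly with further parameters, define

$$\mathit{At}_\varphi(y,m,n):\Leftrightarrow(m=n\wedge\varphi(y))\vee\textstyle\bigvee_i\exists m'\,\big(m'=bm+i\wedge\mathit{At}_\varphi(y.i,m',n)\big).$$

The only sequence of indices leading from $0$ to $n$ is $w_n$. Thus $\mathit{At}_\varphi(t,0,n)$ holds iff $\varphi(t.w_n)$ does.

It follows that the relations $\lambda(t.w_n)=f$ on $\{0,\ldots,d\}$ and their complements are checkable. Applying the construction twice, $t.w_n=t.w_{n'}$ and its complement are =-checkable.

The order expanded by this part of the diagram, or of the full diagram, is therefore presented. Simulating $M$ for $d$ steps is a polynomial-time query on it. ∎

### Reconstruction

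Let $d$ be a scale or $\infty$. For a scale $d$, write $y\approx z$ if $\delta(y,z)>d$. This equivalence and its complement are checkable, by $\mathit{Lt}$ and $\mathit{Le}$. For $d=\infty$, let $\approx$ be equality, and read "checkable" as "=-checkable" below.

The *rank* $\rho(y)$ of a subterm $y$ is the least length of a word $w$ with $t.w\approx y$. Let $r$ be the supremum of the numbers $n$ such that all of $0,\ldots,n$ are ranks. Call $y$ *low* if $\rho(y)\le r$. Let $R$ be the set of terms $t.w$ with $w$ of length at most $r$. We use three facts.

- If $d$ is finite or $t$ is rational, then $\approx$ has finitely many classes on $\mathrm{Sub}(t)$, so $r$ is finite.
- If $r$ is finite, then $r+1$ is not a rank. So $v.i$ is low for every $v\in R$.
- Consequently, if $r$ is finite and $\approx$ is equality on $\mathrm{Sub}(t)$, then $R=\mathrm{Sub}(t)$.

In particular, for $d=\infty$, the number $r$ is finite iff $t$ is rational.

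The next proposition obtains a universal quantifier from induction alone. It does not assume that $\approx$ is preserved by taking arguments.

**Proposition A.3.** If $\varphi$ is checkable, then so are "$r$ is finite and $\varphi(v)$ holds for all $v\in R$" and "$r$ is finite and $\varphi(v)$ holds for some $v\in R$".

*Proof.* We use low subterms as counters for their ranks. The intended relations are these:

- $\mathit{Step}(y,z)$: both terms are low and $\rho(z)=\rho(y)+1$;
- $A_\varphi(v,y)$: $y$ is low, and $\varphi(v.w)$ holds for all $w$ of length at most $\rho(y)$;
- $E_\varphi(v,y)$: $y$ is low, and $\varphi(v.w)$ holds for some such $w$.

Parameters of $\varphi$ are passed along unchanged. Put $\alpha_z(v):\Leftrightarrow v\not\approx z$ and $\beta_z(v):\Leftrightarrow\bigvee_i v.i\approx z$. Define simultaneously

$$
\begin{aligned}
\mathit{Low}(y)&:\Leftrightarrow y\approx t\vee\exists y'\,\mathit{Step}(y',y)\\
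A_\varphi(v,y)&:\Leftrightarrow\varphi(v)\wedge\big(y\approx t\vee\exists y'\,(\mathit{Step}(y',y)\wedge\textstyle\bigwedge_i A_\varphi(v.i,y'))\big)\\
E_\varphi(v,y)&:\Leftrightarrow(\mathit{Low}(y)\wedge\varphi(v))\vee\exists y'\,(\mathit{Step}(y',y)\wedge\textstyle\bigvee_i E_\varphi(v.i,y'))\\
\mathit{Step}(y,z)&:\Leftrightarrow A_{\alpha_z}(t,y)\wedge E_{\beta_z}(t,y),
\end{aligned}
$$

with a copy of the middle two definitions for each formula used as a subscript.

The intended relations satisfy the first three definitions, because every low term of positive rank has a $\mathit{Step}$-predecessor. The right-hand side of the fourth says that $y$ is low and $\rho(y)<\rho(z)\le\rho(y)+1$. This also makes $z$ low, so the fourth definition is satisfied too.

For inclusion in the least solution, use induction on $\rho(y)$, treating the four definitions in the order displayed. The first three use $\mathit{Step}(y',y)$, $A$ and $E$ only with $\rho(y')=\rho(y)-1$. The fourth uses $A$ and $E$ at $y$.

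Now put

$$\gamma_y(v):\Leftrightarrow\textstyle\bigwedge_i E_{(\cdot)\approx v.i}(t,y),\qquad \mathit{Top}(y):\Leftrightarrow A_{\gamma_y}(t,y).$$

Then $\mathit{Top}(y)$ says that $y$ is low and $\rho(y)+1$ is not a rank, that is, $\rho(y)=r$. The required relations are $\exists y\,(\mathit{Top}(y)\wedge A_\varphi(t,y))$ and $\exists y\,(\mathit{Top}(y)\wedge E_\varphi(t,y))$. ∎

*Proof of Lemma 5.3.* When $r$ is finite, form a structure $G$ on the set $R/{\approx}$, coded by the low subterms. Let $m$ be its size. It has a predicate for the class of $t$, a predicate for each root symbol, and relations

$$\mathit{Arg}_i([y],[z])\iff\exists v\in R\ (v\approx y\wedge v.i\approx z).$$

The classes of $\approx$ are intervals of $\prec$. For finite $d$, this is because $\approx$ means agreement on an initial segment of the diagram. So $\prec$ induces an order on $G$. We have $[y]<[z]$ iff $y\not\approx z\wedge y\prec z$, and the negation of this is $y\approx z\vee z\prec y$.

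All relations of $G$, including successor, first and last, have first-order definitions with quantifiers over $R$. These use only $\approx$, root symbols and this order, each of which is checkable together with its negation. Push negations inward and apply Proposition A.3. This shows that $G$ is presented.

Every class $C$ has an $\mathit{Arg}_i$-successor. Let $C.i$ be the least one if $i$ is at most the arity of the symbol of $C$, and let $C.i=C$ otherwise. This makes $G$ a term graph. Write $g_C$ for its unfolding from $C$, and put $g=g_{[t]}$. Then $|g|\le m$. If $\approx$ is equality on $\mathrm{Sub}(t)$, then $g=t$ and $m=|t|$.

The relations $C'=C.i$ and the property $g\in S$ are polynomial-time queries on $G$, hence checkable. For $d=\infty$, the structure is defined iff $t$ is rational, and then $g=t$. This proves part 1.

For part 2, let $d$ be a scale. Let $c$ range over a presented order, identified with an initial segment of $\mathbb N$. Define

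$$
\begin{aligned}
\mathit{Agree}(v,C,c):\Leftrightarrow\ &\lambda(v)=\lambda(C)\ \wedge\\
&\Big(c=0\vee\exists c'\big(c=c'+1\wedge\textstyle\bigwedge_i\exists C'\,(C'=C.i\wedge\mathit{Agree}(v.i,C',c'))\big)\Big).
\end{aligned}
$$

By induction on $c$, this holds iff $\delta(v,g_C)>c$.

We use it with two presented orders. One is $\{0,\ldots,d\}$. The other is the lexicographic order on $2k$-tuples over $G$, which is presented by Proposition A.2. Taking $c$ to be the last element in each shows that

$$\mathit{Fit}(d):\Leftrightarrow m\ge2\ \wedge\ g\in S\ \wedge\ \delta(t,g)>d\ \wedge\ \delta(t,g)\ge m^{2k}$$

is checkable.

For $m\ge2$ we have $m^{2k}\ge(m+1)^k\ge(|g|+1)^k$. So (a) holds with $y=g$.

If $d$ is the largest scale, then $\approx$ is equality on $\mathrm{Sub}(t)$. Hence $g=t$ and $m=|t|\ge2$, so $\mathit{Fit}(d)$ holds iff $t\in S$. This is (b). ∎
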